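# Found Along the Diagonal: The Optimal Sample Complexity of Permutation Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation self-consistency shuffles the list in a language model's prompt and aggregates the output rankings by Kemeny's rule. Tang et al. (2024) proved that it converges to the true ranking when each output orders a random subset of the items correctly and is otherwise random. We determine, up to absolute constants, how many outputs this noise model requires. For $n$ items, subsets of size $2\le k\le n/2$, and failure probability $\delta$, the answer is $\Theta(R\log(n/\delta))$. Here $R$ equals $n^4/k^{11/2}$ for $k\le n^{2/5}$, equals $n^5/k^8$ for $n^{2/5}\le k\le n^{1/2}$, and equals $n^2/k^2$ for $k\ge n^{1/2}$. A polynomial-time aggregator attains this rate without knowing $k$, and no aggregator improves on it. Kemeny's rule needs $\Theta((n/k)^4\log(n/\delta))$ outputs, which is larger by a factor of order $n$ at $k=\sqrt n$.

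## 1 Introduction

A large language model (LLM) asked to rank a list may use only part of it. Take the following prompt:

> *Sort these animals from lightest to heaviest:*
> *(1) horse, (2) ant, (3) whale, (4) cat, (5) mouse.*

A model that overlooks positions 3 and 4 will put *ant, mouse, horse* in the right order and place *whale* and *cat* at random. Its answer does not reveal which items it handled properly.

Permutation self-consistency (Tang et al., 2024) queries the model on $m$ shuffled copies of the list and returns the Kemeny ranking of the answers. Shuffling makes the properly handled items a uniformly random subset. The main theorem of Tang et al. says that the Kemeny ranking is then a consistent estimator. Their proof bounds the error by $n^2e^{-2m\varepsilon^2}$, where $\varepsilon>0$ is an unspecified pairwise margin. Each ranking costs one model call, so it matters how large $m$ must be and whether another aggregator needs fewer calls.

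In this paper, we answer both questions. Suppose that each call handles $k$ of the $n$ items properly. Two neighbors in the true order are both handled in about a $k^2/n^2$ fraction of the calls. Kemeny's rule counts their order in every call, so most of its votes are coin flips. We instead use the rest of each output to decide which votes to count. In a plot of output rank against true rank, the properly handled items form an increasing path near the diagonal. Our method, *anchored aggregation*, locates this path and counts a vote only if both items lie near the path and near each other.

We make three contributions: **(1)** we give a polynomial-time aggregator with an explicit error bound; **(2)** we prove a matching lower bound for all aggregators, with no logarithmic gap, which shows that the rate changes at $k=n^{2/5}$ and at $k=n^{1/2}$; and **(3)** we determine the rate of Kemeny's rule, which shows that no sharper analysis of the original method could match ours.

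## 2 Our Approach

### 2.1 Preliminaries

**Notation.** A ranking is a permutation $\tau$ of $[n]=\{1,\dots,n\}$, and $\tau(i)$ is the rank of item $i$. A set of items is *concordant* for two rankings if they order it identically. A *Kemeny ranking* of a sample minimizes the total number of pairwise disagreements with the sample. Throughout, $2\le k\le n/2$ and $0<\delta\le 1/3$. We put

$$p=\frac kn,\qquad q=\frac{k(k-1)}{n(n-1)},\qquad R=\max\left\{\frac{n^2}{k^2},\ \min\left\{\frac{n^4}{k^{11/2}},\frac{n^5}{k^8}\right\}\right\}.$$

Thus $p^2/2\le q\le p^2\le 1/4$, and $R$ is the piecewise rate in the abstract. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 2.1.** Let $\sigma$ be the true ranking. To draw $\tau\sim P^\sigma_{n,k}$, choose a uniformly random set $S$ of $k$ items. Then choose $\tau$ uniformly among the rankings for which $S$ is concordant with $\sigma$. The items of $S$ are called *planted*, and $S$ is not observed.

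This is our formalization of the noise in Proposition 2.1 of Tang et al., with the subset size made a parameter. We need $k\ge2$, because a singleton carries no information. An *aggregator* is a possibly randomized map from $m$ independent draws to a ranking. Its *error* is the maximum over $\sigma$ of the probability that it does not return $\sigma$.

### 2.2 Anchored Aggregation

For each observed $\tau$, draw $n$ independent uniform numbers in $[0,1]$. Give item $i$ the $\tau(i)$-th smallest as its *score* $X_i$. Split the sample into six batches of size $m_0=\lfloor m/6\rfloor$.

The method maintains estimates $\hat x_i$ of $x_i=\sigma(i)/n$, together with an error radius $h$. A pair $\{i,j\}$ is *close* if $|\hat x_i-\hat x_j|\le2h$. Pairs that are not close are always ordered according to $\hat x$. Below, $C_1,C_2,C_3,k_0$ are large absolute constants, chosen in that order.

**Step 1: calibration.** Let $\hat F_i$ be the empirical distribution function of $X_i$ in the first batch. Set

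$$\hat p=\max_{i\in[n],\,u\in[0,1]}(\hat F_i(u)-u),\qquad \kappa=n\hat p .$$

The number $\kappa$ estimates $k$. If $\kappa\le k_0$, sort the items by their number of pairwise majority wins in the last batch, and stop. Otherwise set

$$\hat x_i=\min\left\{u\in[0,1]:u+\frac{\hat F_i(u)-u}{\hat p}\ge\frac12\right\},\qquad h=\frac{C_1}{\sqrt\kappa}.$$

**Anchors.** The remaining steps use a subroutine that estimates where the planted path passes a close pair $\{i,j\}$ in one observation. Put $z=(\hat x_i+\hat x_j)/2$ and

$$\Lambda=\max\{1,n/\kappa^2\},\qquad t(r)=\sqrt{\kappa r/\Lambda},\qquad L(r)=t(r)\Lambda r .$$

To compute the *anchor $A$ of radius $s\le 1/2$*, start with $A=z$ and the smallest $r\in\{s,2s,4s,\dots\}$ such that $L(r)>1$. While $r>s$, halve $r$ and replace $A$ by a point $y\in(r/4)\mathbb Z$ with $|y-A|\le3r$ that maximizes

$$N(y)=\sum_{l:\ 3h<|\hat x_l-z|\le L(r)}\big(\mathbf 1\{X_l\in I_l(y)\}-|I_l(y)|\big).$$

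Here $I_l(y)$ is the set of points of $[0,1]$ within $r/2$ of $y+\hat x_l-z$. Thus $N(y)$ is the excess number of scores in a diagonal strip. Finally, move $A$ to the nearest point of $[s,1-s]$.

**Step 2: refinement.** If $n^{2/5}<\kappa<n^{4/7}$, run the following round four times, on fresh batches. Otherwise skip this step.

Use anchors of radius $s=h\log^3n$, and let $\phi(u)=(u-A)\mathbf 1\{|u-A|\le s\}$. In each close pair, put first the item $a$ with the smaller batch average of $\phi(X_a)$. Then update

$$\hat x_i\leftarrow\frac{1+\#\{j\text{ put before }i\}}n,\qquad h\leftarrow\max\{hn^{-1/11},\Lambda/\kappa\}.$$

**Step 3: voting.** Use the last batch, anchors of radius $s=C_3h$, and $b=C_2/\kappa$. For a close pair with both scores in $W=[A-s,A+s]$, let

$$U_{ij}=\mathbf 1\{(X_j-X_i)\bmod 2s\in(0,b)\}-\mathbf 1\{(X_i-X_j)\bmod 2s\in(0,b)\}.$$

If either score is outside $W$, let $U_{ij}=0$. Draw an arc $i\to j$ when the batch average of $U_{ij}$ exceeds $\hat p^2/2$. Add the arcs for the pairs that are not close. Return a topological order, or an arbitrary ranking if there is none.

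### 2.3 Theoretical Guarantees

Our first two results show that the optimal sample complexity is $\Theta(R\log(n/\delta))$.

**Proposition 2.1.** *Anchored aggregation uses polynomially many arithmetic operations in $n$ and $m$, does not take $k$ as input, and has error at most $Cn^2e^{-cm/R}$.*

*Proof sketch.* Because differences are taken modulo $2s$, the vote $U_{ij}$ has conditional mean zero unless both items are planted. For true neighbors its mean is of order $q$, and its variance is $O(p^2+s/k)$. The anchor finds the planted path to within order $\min\{k^{-1/2},\Lambda/k\}$. Its failure probabilities are summable over the scales, so no logarithm is lost. Bernstein's inequality then gives the rate. ∎

**Proposition 2.2.** *Every aggregator with error at most $\delta$, even one that knows $k$, uses $m\ge cR\log(n/\delta)$ rankings.*

*Proof sketch.* Let $\eta_i$ be the posterior probability that the $i$-th pair of true neighbors is planted. The information that one ranking gives about their order is controlled by $\mathbb E\eta_i^2$. By deleting one item, we bound $\sum_i\mathbb E\eta_i^2$ by a weighted overlap of two random increasing subsequences. Jensen's inequality bounds this overlap by the logarithm of a second moment, which remains useful when the second moment diverges. For $k$ of order at least $\sqrt n$, a coupon-collector argument suffices. ∎

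We next determine the rate of the original method. The upper bound is the argument of Tang et al. with the margin evaluated.

**Proposition 2.3.** *Kemeny's rule, with any tie-breaking, has error at most $n^2e^{-mq^2/2}$. If its error is at most $\delta$, then $m\ge c(n/k)^4\log(n/\delta)$.*

*Proof sketch.* The rule fails whenever a majority reverses two true neighbors. These events are nonpositively correlated for disjoint pairs, and each has probability at least $(1-q^2)^m/16$. ∎

Finally, we transfer the rates to position bias, which strengthens Proposition 2.2 of Tang et al. Let $\mathcal D$ be a distribution on sets of $k$ prompt positions. On each call, an LLM with *bias pattern* $\mathcal D$ draws a fresh set from $\mathcal D$. It returns a uniformly random ranking in which the items at those positions are concordant with $\sigma$.

**Proposition 2.4.** *For every unknown bias pattern, shuffling followed by anchored aggregation recovers $\sigma$ with probability at least $1-\delta$ in $O(R\log(n/\delta))$ calls. For the uniform pattern, every procedure with this guarantee needs a budget of $\Omega(R\log(n/\delta))$ calls, even if it chooses the order of the $n$ items adaptively.*

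*Proof sketch.* In both cases the outputs are independent draws from $P^\sigma_{n,k}$. ∎

Appendix A proves all four propositions in full.

## 3 Rank Aggregation Comparison

Table 1 compares the two rates. Their ratio is bounded exactly when $\min\{k,n/k\}$ is bounded. It is largest at $k=\sqrt n$, where the number of rankings needed for constant error falls from order $n^2\log n$ to order $n\log n$.

| Subset size | Kemeny's rule | Optimal rate | Ratio |
|---|---|---|---|
| $2\le k\le n^{2/5}$ | $n^4/k^4$ | $n^4/k^{11/2}$ | $k^{3/2}$ |
| $n^{2/5}\le k\le n^{1/2}$ | $n^4/k^4$ | $n^5/k^8$ | $k^4/n$ |
| $n^{1/2}\le k\le n/2$ | $n^4/k^4$ | $n^2/k^2$ | $n^2/k^2$ |

*Table 1: Necessary and sufficient numbers of rankings, omitting absolute constants and the common factor $\log(n/\delta)$.*

## 4 Related Work and Future Directions

Apart from Tang et al. (2024), the closest recovery result is that of Chakraborty et al. (2021). They move each item to a random position with probability less than $1/40$, and recover the original permutation from $O(\log n)$ copies by pairwise majorities. This corresponds to $k$ close to $n$. To our knowledge, no earlier work improves on the pairwise rate, or determines the optimal rate, when $k\to\infty$ and $k=o(n)$.

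For Mallows noise, Caragiannis et al. (2016) show that pairwise-majority consistent rules, including Kemeny's, have optimal sample complexity. Our results show that Kemeny's rule loses this property under concordant-subset noise. Braverman and Mossel (2009) and Mao et al. (2018) study noisy sorting, and we borrow from the latter the idea of refining rank estimates on fresh batches. Kunisky et al. (2024) plant a ranked subset in a single random directed graph, whereas our subset changes with every observation.

The law $P^{\mathrm{id}}_{n,k}$ was studied by Pinsky (2006), who proved that it is asymptotically uniform for $k=o(n^{2/5})$. That work concerns detection from one sample with a known reference order. The exponent $2/5$ already appears there, and our lower bound uses Pinsky's enumeration of pairs of increasing subsequences. Deriving limits on reconstruction from second moments follows the approach of Banks et al. (2018). Our choice of strip sizes was guided by the scaling of weakly disordered directed polymers (Alberts et al., 2014), although no proof relies on that theory.

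Recent work on LLM rankers studies preference consistency under shuffling (Bito et al., 2026) and the identifiability of judge bias (Xu et al., 2026). A natural next step is to extend anchored aggregation to noise that depends on item content. The leading constants in our rates also remain open.

## 5 Conclusions

Recovering a ranking under concordant-subset noise takes $\Theta(R\log(n/\delta))$ observations, and a polynomial-time aggregator achieves this without knowing the subset size. Kemeny's rule is consistent, but it is optimal only at the two ends of the range of $k$.

## Limitations

Our results are theoretical, and we report no experiments. The constants are large, so we claim no gain for lists of ten or twenty items. We assume a common subset size $k\le n/2$ and uniform placement of the other items. For $k>n/2$, the pairwise argument already gives $O(\log(n/\delta))$ rankings. The lower bound in Proposition 2.4 concerns the worst bias pattern and calls that contain the whole list. Particular patterns may be easier.

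## A Proofs of Propositions

### A.1 Basic Facts

Unless stated otherwise, we relabel the items so that $\sigma$ is the identity. Then $x_i=i/n$, and we write $P_{n,k}$ for the law of $\tau$.

Given $S$, the score vector is uniform on the part of $[0,1]^n$ where the planted coordinates increase. Hence the unplanted scores are independent uniforms. Independently of them, the planted scores are the order statistics of $k$ uniforms. The $r$-th order statistic has mean $r/(k+1)$, so

$$\mathbb E[X_i\mid i\in S]=\frac{1+(k-1)(i-1)/(n-1)}{k+1}.\tag{1}$$

We use the following standard inequalities.

- *Bernstein.* A sum of independent centered variables, each bounded in absolute value by $a$ and with total variance at most $v$, has absolute value at least $u$ with probability at most $2\exp(-c\min\{u^2/v,u/a\})$.
- *Sampling without replacement* (Hoeffding, 1963). The moment generating function of a hypergeometric variable is at most that of the corresponding binomial. Hence the binomial Chernoff and Bernstein bounds apply.
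- *DKW* (Massart, 1990). An empirical distribution function from $m_0$ samples has uniform error greater than $u$ with probability at most $2e^{-2m_0u^2}$.
- *Second moment.* If $N$ is a sum of pairwise nonpositively correlated indicators and $\mu=\mathbb EN>0$, then
$$\mathbb P(N>0)\ge\mu^2/\mathbb EN^2\ge\mu/(1+\mu).\tag{2}$$

**Lemma A.1.** *Let $\xi_{ij}=\operatorname{sgn}(\tau(j)-\tau(i))$. For $i<j$ we have $\mathbb E\xi_{ij}\ge q$, with equality if $j=i+1$. The signs of two disjoint adjacent pairs have nonpositive covariance.*

*Proof.* Conditioning on which of $i,j$ are planted gives

$$\mathbb E\xi_{ij}=q+2\,\mathbb P(i\in S,j\notin S)\big(\mathbb E[X_j\mid j\in S,i\notin S]-\mathbb E[X_i\mid i\in S,j\notin S]\big).$$

Replacing $i$ by $j$ in $S$ cannot lower that element's index within $S$, and leaves the index unchanged if $j=i+1$. This proves the first claim.

If an adjacent pair is not contained in $S$, exchange its two items in both $S$ and $\tau$. This involution preserves probability and flips the sign of that pair, without affecting a disjoint pair. So the expected product of the two signs equals the probability $q_4$ that four given items are all planted, and $q_4\le q^2$. ∎

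By Hoeffding's inequality and a union bound, $m$ observations satisfy

$$\mathbb P(\text{some pair lacks a correct strict majority})\le n^2e^{-mq^2/2}.\tag{3}$$

**Lemma A.2.** *Let $B$ be a set of at most $\min\{3,k\}$ items, and put $X_0=x_0=0$. For $i<j$ in $B\cup\{0\}$, $d=x_j-x_i$, and $u>0$,*

$$\mathbb P(|X_j-X_i-d|>u\mid B\subseteq S)\le C\exp\left(-\frac{cku^2}{d+u}\right).$$

*In particular, $\mathbb P(|X_j-x_j|>u\mid B\subseteq S)\le Ce^{-cku^2}$.*

*Proof.* We may assume $ku\ge24$, since otherwise the bound is trivial. Given $B\subseteq S$, the count $H=|S\cap(i,j]|$ is a constant plus a hypergeometric variable, and $|\mathbb EH-kd|\le6$. So $|H-kd|\le ku/2$ outside an event whose probability satisfies the stated bound.

Given such an $S$, the difference $X_j-X_i$ is distributed as the $H$-th smallest of $k$ uniforms. If it exceeds $d+u$, then at most $kd+ku/2$ of those uniforms lie in $[0,d+u]$. If it is below $d-u$, then at least $kd-ku/2$ lie in $[0,d-u]$. Bernstein's inequality bounds both events. For the last claim, take $i=0$ and note that only $u\le1$ matters. ∎

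### A.2 Proof of Proposition 2.1

**Lemma A.3 (calibration).** *There is a constant $k_1\ge100$ such that the following hold with probability at least $1-2ne^{-cm_0p^2}$. First, $\kappa\le1.01k$. Second, if $k\ge k_1$, then $\kappa\ge0.97k$ and the estimates of Step 1 satisfy $\|\hat x-x\|_\infty\le C_1/\sqrt\kappa$.*

*Proof.* Let $F_i$ be the distribution function of $X_i$, and let $G_i$ be its distribution function given $i\in S$. On $[0,1]$,

$$F_i(u)-u=p\,(G_i(u)-u).$$

By DKW, with the stated probability $\|\hat F_i-F_i\|_\infty\le p/100$ for all $i$. This gives $\hat p\le1.01p$.

Put $w=C_1/(2\sqrt k)$. By Lemma A.2, we can fix $C_1\ge1$ so that $\mathbb P(|X_i-x_i|\ge w\mid i\in S)\le0.01$. For $k\ge k_1$ we have $x_1+w\le0.01$. Hence $G_1(0.01)\ge0.99$, and $\hat p\ge0.97p$.

It follows that $u+(\hat F_i(u)-u)/\hat p$ is within $0.01p/\hat p+|p/\hat p-1|<0.05$ of $G_i(u)$. This function is therefore below $1/2$ for $u\le x_i-w$ and above $1/2$ at $\min\{1,x_i+w\}$. So $|\hat x_i-x_i|\le w\le C_1/\sqrt\kappa$. ∎

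In the next three lemmas, we condition on the earlier batches and assume

$$k\ge100,\qquad 0.97k\le\kappa\le1.01k,\qquad \|\hat x-x\|_\infty\le h,\qquad h\ge1/\kappa,\qquad 24h\le s\le1/2.\tag{4}$$

Pairs that are not close are then ordered correctly. For a close pair $i<j$, every $l\in[i,j]$ has $|x_l-z|\le2h$ and hence $|\hat x_l-z|\le3h$. Therefore *the anchor of a close pair depends only on the scores of items outside $[i,j]$.*

**Lemma A.4 (anchors).** *Assume (4). Let $\{i,j\}$ be close and $a\in B\subseteq\{i,j\}$. Then*

$$\mathbb P(|X_a-A|>s\mid B\subseteq S)\le Ce^{-ct(s)}.$$

*If $L(s)>1$, this probability is also at most $Ce^{-c\kappa s^2}$.*

*Proof.* Condition on $B\subseteq S$ throughout. The final move into $[s,1-s]$ preserves $|X_a-A|\le s$, so we ignore it.

At the starting scale $r$ we have $|z-x_a|\le r/2$. Lemma A.2 gives $|X_a-z|\le r$ except with probability $Ce^{-c\kappa r^2}$. This proves the second claim. The same probability is at most $Ce^{-ct(r)}$, because $\kappa r^2=t(r)L(r)>t(r)$.

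For the first claim, we may assume $t(s)\ge4$. Consider a later scale $r$, and write $t=t(r)$ and $L=L(r)\le1$. The definitions give

$$96h\le4r\le L,\qquad \frac{\kappa r^2}L=t,\qquad \kappa L\ge t,\qquad \frac{\kappa^2L}{nr}\ge t.\tag{5}$$

Let $J$ be the index set of the sum $N(y)$. For every $l$,

$$|(\hat x_l-z)-(x_l-x_a)|\le3h\le r/8.\tag{6}$$

So $J$ contains all $l$ with $6h<|x_l-x_a|\le L-3h$, and contains only items $l\ne a$ with $|x_l-x_a|\le2L$. Since $nh\ge1$, we get

$$nL/2\le nL-16nh\le|J|\le4nL.$$

Call $l\in J\cap S$ *aligned* if $|X_l-X_a-(\hat x_l-z)|\le r/4$. Let $M=|J\cap S|$, and let $M'$ be the number of its items that are not aligned. Each of the following events fails with probability at most $Ce^{-ct}$.

1. *$M\ge kL/8$.* The variable $M$ is hypergeometric with mean at least $kL/4$, and $kL\ge ct$.
2. *$M'\le kL/32$.* Apply Lemma A.2 to $B\cup\{l\}$ with $u=r/8$. By (5) and (6), a planted $l\in J$ fails to be aligned with probability at most $Ce^{-ct}$. So $\mathbb EM'\le CkLe^{-ct}$, and Markov's inequality applies.
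3. *For every grid point $y$ within $5r$ of $X_a$, the unplanted items contribute less than $kL/64$ to $N(y)$ in absolute value.* Given $S$ and the planted scores, there are at most 41 such points. For each, the summands are independent and centered, with total variance at most $4nLr$. Apply Bernstein's inequality and (5).

Suppose that all three events hold and that the previous anchor is within $2r$ of $X_a$. Then every candidate $y$ is within $5r$ of $X_a$, and the grid point $y^*$ nearest to $X_a$ is a candidate. Every aligned $l$ has $X_l\in I_l(y^*)$. Since $M'\le M/4$ and $r\le1/4$,

$$N(y^*)>M-M'-rM-kL/64\ge3kL/64.$$

If a candidate has $|y-X_a|>r$, then no aligned $l$ has $X_l\in I_l(y)$, so

$$N(y)<M'+kL/64\le3kL/64.$$

The new anchor is therefore within $r$ of $X_a$. Summing over the scales bounds the failure probability by $\sum_{\ell\ge0}C\exp(-c2^{\ell/2}t(s))\le Ce^{-ct(s)}$. ∎

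**Lemma A.5 (refinement).** *Assume (4), and suppose that the probabilities in Lemma A.4 are at most $n^{-3}$. Except with probability $Cn^2e^{-cm_0p^2}$, one round of Step 2 produces estimates with $\|\hat x-x\|_\infty\le s\sqrt{s+p}$.*

*Proof.* Fix a close pair $i<j$, and let $D=\phi(X_j)-\phi(X_i)$. If $a\in\{i,j\}$ is unplanted, then $X_a$ is uniform and independent of $A$. Since $\int_0^1\phi=0$, we obtain

$$\big|\mathbb E\phi(X_a)-p\,\mathbb E[X_a-A\mid a\in S]\big|\le pn^{-3}.$$

Exchanging $i$ and $j$ is a bijection from the sets $S$ containing $i$ to those containing $j$. For each item outside $[i,j]$, it preserves both membership in $S$ and the index within $S$. Hence $\mathbb E[A\mid i\in S]=\mathbb E[A\mid j\in S]$. By (1),

$$\mathbb ED\ge p\left(\frac{k-1}{k+1}\cdot\frac{j-i}{n-1}-2n^{-3}\right)\ge\frac p2(x_j-x_i).$$

Also $|D|\le2s$ and $\mathbb ED^2\le4s^2(p+2s)$.

Put $h'=s\sqrt{s+p}$. If $x_j-x_i\ge h'$, Bernstein's inequality shows that the pair is misordered with probability at most

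$$2\exp\big(-cm_0\min\{p^2,p\sqrt{s+p}\}\big)=2e^{-cm_0p^2}.$$

Suppose that no such pair is misordered. Then each item is misordered with at most $nh'$ of its predecessors and at most $nh'$ of its successors. These two kinds of error move its estimate in opposite directions, so the estimate is within $h'$ of the truth. ∎

**Lemma A.6 (voting).** *Assume (4) with $s=C_3h$, and suppose that the probabilities in Lemma A.4 are at most $0.01$. Then Step 3 fails with probability at most*

$$Cn^2\exp\left(-\frac{cm_0}{n^2/k^2+hn^4/k^5}\right).$$

*Proof.* Fix a close pair $i<j$. Taking $C_3\ge C_2$ ensures $b\le s$. View $W\subseteq[0,1]$ as a circle of length $2s$. For any fixed value of one score, the values of the other that give $U_{ij}=1$ and $U_{ij}=-1$ have equal measure. An unplanted score of the pair is uniform and independent of the anchor and the other score. Therefore

$$\mathbb EU_{ij}=q\,\mathbb E[U_{ij}\mid i,j\in S].$$

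Condition on $i,j\in S$, so that $X_i<X_j$. Then $U_{ij}=-1$ requires $X_j-X_i>2s-b\ge s$. Since $x_j-x_i\le4h\le s/2$, Lemma A.2 bounds the probability of this by $Ce^{-cks}\le Ce^{-cC_3}\le0.01$.

If $j=i+1$, the same lemma bounds the probability of $X_j-X_i\ge b$ by $Ce^{-cC_2}\le0.01$. Both scores lie in $W$ with probability at least $0.98$, so $U_{ij}=1$ with probability at least $0.97$. Removing the conditioning, close pairs satisfy

$$\mathbb EU_{ij}\ge-0.01q\quad(i<j),\qquad \mathbb EU_{i,i+1}\ge0.96q.$$

Splitting according to whether two, one, or none of the items are planted gives

$$\mathbb EU_{ij}^2\le q+4pb+4sb\le C(p^2+sb),$$

where we used $2pb\le p^2+sb$. By Bernstein's inequality, every batch average is within $0.4q$ of its mean, except with probability $Cn^2\exp(-cm_0q^2/(p^2+sb))$. This has the stated form.

By (4), the threshold $\hat p^2/2$ lies in $[0.47q,0.53q]$. Since $U_{ji}=-U_{ij}$, no backward arc is drawn. Every arc $i\to i+1$ is drawn. The true ranking is thus the only topological order. ∎

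**Proof of the proposition.** The bound on the number of operations is immediate from the description. We may assume $m\ge6$, and we work on the event of Lemma A.3. Note that $R\ge p^{-2}$.

If $\kappa\le k_0$, then $k$ is bounded by a constant. So $R\ge n^4/k^8\ge cq^{-2}$, and (3) gives the result.

Now let $\kappa>k_0$. Taking $k_0$ large makes $k\ge k_1$ and makes $n$ as large as we need. In particular, (4) holds after Step 1 for the radius used next. By Lemma A.6, it suffices to reach Step 3 with (4) in force, with anchor failure probability at most $0.01$, and with $hn^4/k^5\le CR$.

*Case $\kappa\le n^{2/5}$.* Here $s=C_3C_1/\sqrt\kappa$ and $\Lambda\ge\sqrt\kappa$, so $L(s)=\sqrt{\kappa\Lambda}\,s^{3/2}>1$. The second bound of Lemma A.4 is at most $0.01$ for large $C_3$. Also $hn^4/k^5\le Cn^4/k^{11/2}\le CR$.

*Case $\kappa\ge n^{4/7}$.* Here $\Lambda=1$ and $t(s)\ge\sqrt{C_3}$, so the first bound of Lemma A.4 is at most $0.01$. Also $hn^4/k^5\le Cn^4/k^{11/2}\le Cn^2/k^2$.

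*Case $n^{2/5}<\kappa<n^{4/7}$.* In every refinement round, $\Lambda/\kappa\le h\le C_1n^{-1/5}$. So $t(s)\ge\log^{3/2}n$, and the anchor failure probabilities are at most $n^{-3}$. Since $p\le2n^{-3/7}$,

$$s\sqrt{s+p}\le Chn^{-1/10}\log^{9/2}n\le hn^{-1/11}.$$

By Lemma A.5, each round preserves (4) except with probability $Cn^2e^{-cm_0/R}$. After four rounds $h=\Lambda/\kappa$, because $C_1\sqrt\kappa\le C_1n^{2/7}\le n^{4/11}$. Step 3 then has $t(s)=\sqrt{C_3}$, so its anchor failure probabilities are at most $0.01$.

If $\kappa\le\sqrt n$, then $hn^4/k^5\le Cn^5/k^8\le CR$. Otherwise $hn^4/k^5\le Cn^4/k^6\le Cn^2/k^2$. This completes the proof. ∎

### A.3 Proof of Proposition 2.2

Let $\mathcal I_k(\tau)$ be the family of $k$-sets on which $\tau$ increases, and let $Z_k(\tau)=|\mathcal I_k(\tau)|$. Put $\lambda=n/k^2$. The pair $(\tau,S)$ is uniform over the

$$Q_{n,k}=\binom nk\frac{n!}{k!}$$

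pairs with $S\in\mathcal I_k(\tau)$. So $P_{n,k}(\tau)=Z_k(\tau)/Q_{n,k}$, and given $\tau$, the set $S$ is uniform on $\mathcal I_k(\tau)$. Note that $Q_{n-1,k-1}/Q_{n,k}=k^2/n^2$. Define

$$\eta_i(\tau)=\mathbb P(i,i+1\in S\mid\tau).$$

We use one estimate from the literature. Let

$$a_{k,j}=\sum\ \prod_{r=0}^j\binom{l_r+l'_r}{l_r}^2,$$

where the sum is over nonnegative integers with $\sum_rl_r=\sum_rl'_r=k-j$. Then $a_{k,0}=\binom{2k}k^2$. For $1\le j\le k$, Lemma 2 of Pinsky (2006) gives the first inequality below, and Stirling's formula gives the second:

$$a_{k,j}\le C^j\frac{\sqrt j\,(2k)^{j/2}}{\Gamma((j+1)/2)}\binom{2k}k^2\le\big(C\sqrt{k/j}\big)^j\binom{2k}k^2.\tag{7}$$

**Lemma A.7 (overlap).** *Let $1\le k\le n/2$. Draw $\rho\sim P_{n,k}$, and then draw $T,T'$ independently and uniformly from $\mathcal I_k(\rho)$. For $i\in T\cap T'$, let $g_i$ be the distance from $\rho(i)$ to the next larger element of $\rho(T\cup T')\cup\{n+1\}$. Put $Y=\sum_{i\in T\cap T'}g_i$ and $\gamma=k^{5/2}/n$. Then*

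$$\mathbb EY\le C\frac nk(\gamma+\gamma^2).$$

*Proof.* Let $\mu=\binom nk/k!$ and $\theta=k/(4n)$. The likelihood ratio of $P_{n,k}$ to the uniform law is $f=Z_k/\mu$. The quantity $\mathbb E\log f$ is a relative entropy, so it is nonnegative. Jensen's inequality gives

$$e^{\theta\mathbb EY}\le\mathbb E[fe^{\theta Y}]=\frac1{n!\,\mu^2}\sum_\rho\ \sum_{T,T'\in\mathcal I_k(\rho)}e^{\theta Y}.\tag{8}$$

Following Pinsky, group the triples by $j=|T\cap T'|$, and put $u=2k-j$. A triple is determined by four independent choices:

- the set $T\cup T'$;
- its set of ranks;
- the arrangement of the other $n-u$ items;
- the pattern in which $T$ and $T'$ interleave, both in item order and in rank order.

The common items divide $T$ and $T'$ into $j+1$ stretches. A stretch with $l$ items of $T$ and $l'$ items of $T'$ can be interleaved in $\binom{l+l'}l$ ways in each order. So there are $a_{k,j}$ patterns. Writing $(n)_j$ for the falling factorial, the total weight of these triples in (8), without the factor $e^{\theta Y}$, is

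$$w_j=\frac{\binom nu^2(n-u)!\,a_{k,j}}{n!\,\mu^2}=\frac{k!^4}{u!^2}\,\frac{(n)_u}{(n)_k^2}\,a_{k,j}.$$

We have $(n)_u/(n)_k^2\le1/(n)_j\le(2/n)^j$ and $u!\ge(2k)!/(2k)^j$. With (7), this gives $w_0\le1$ and $w_j\le(C\gamma)^jj^{-j/2}$ for $j\ge1$.

Now fix a pattern with $j\ge1$, and let the set of ranks be uniform. Its $u+1$ gaps are exchangeable, and $Y$ is the sum of $j$ specified gaps. So $Y$ is distributed as the $j$-th smallest element of a uniform $u$-subset of $[n]$. For an integer $0\le v\le n$, let $H$ count the elements of this subset that are at most $v$. Then $\mathbb EH\ge kv/n$, and

$$\mathbb P(Y>v)=\mathbb P(H<j)\le e^j\,\mathbb Ee^{-H}\le e^{j-kv/(2n)}.$$

Hence $2\theta Y$ is stochastically dominated by $j+1/2$ plus a standard exponential variable. The average of $e^{\theta Y}$ over the rank sets is therefore at most $2e^{j/2+1/4}\le5^j$. For $j=0$ we have $Y=0$.

Substituting in (8), and using $j^{j/2}\ge\lfloor j/2\rfloor!$, we obtain

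$$e^{\theta\mathbb EY}\le\sum_{j\ge0}\frac{(C\gamma)^j}{\lfloor j/2\rfloor!}=(1+C\gamma)e^{C^2\gamma^2}.$$

Taking logarithms proves the lemma. ∎

Call a ranking $\rho$ of $n-1$ items *rich* if $Z_k(\rho)\ge c_0\lambda Z_{k-1}(\rho)$.

**Lemma A.8.** *There is a constant $0<c_0\le1$ such that, for large $n$ and $2\le k\le\sqrt n$, a draw $\rho\sim P_{n-1,k-1}$ is rich with probability at least $1-n^{-10}$.*

*Proof.* We use the scores of $\rho$.

*Case $k\le\log^2n$.* Let $K=k^2$ and $\nu=n/K^2$. Divide the items into $K$ consecutive blocks whose sizes differ by at most one, and divide $[0,1]$ into $K$ equal intervals. Each block–interval cell contains at most $k$ planted items and a binomial number of unplanted items, with mean $\nu+O(k)$. By Chernoff's bound, with probability at least $1-n^{-10}$ every cell count lies between $(1-1/k)\nu$ and $(1+1/k)\nu$.

Choosing one item from each cell of a strictly increasing chain of cells gives an increasing set. Conversely, every increasing set follows a weakly increasing chain. Therefore

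$$Z_k\ge\binom Kk^2\big((1-1/k)\nu\big)^k\ge\frac{n^k}{64\,k!^2},$$

$$Z_{k-1}\le\binom{K+k-2}{k-1}^2\big((1+1/k)\nu\big)^{k-1}\le\frac{e^3n^{k-1}}{(k-1)!^2}.$$

The ratio $Z_k/Z_{k-1}$ is at least $\lambda/(64e^3)$.

*Case $k>\log^2n$.* For $T\in\mathcal I_{k-1}(\rho)$, let $\operatorname{ext}(T)$ count the items that extend $T$ to an increasing $k$-set. Then $\sum_T\operatorname{ext}(T)=kZ_k$.

Let $T$ be the planted set. Its items cut $[0,n]$ into gaps $d_1,\dots,d_k$, and its scores cut $[0,1]$ into gaps $e_1,\dots,e_k$. Given these gaps, $\operatorname{ext}(T)$ is a sum of independent indicators with mean $\sum_r(d_r-1)e_r$.

Call a gap *short* if its length is less than a $1/(100k)$ fraction of the whole interval. For either interval, generate the cut points one at a time in random order. Each new point creates a short gap with conditional probability at most $1/25$, and it creates at most two. So, except with probability $2e^{-ck}$, at most $k/4$ gaps of each kind are short. In that case at least $k/2$ indices have neither gap short, and $\sum_r(d_r-1)e_r\ge cn/k$.

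By Chernoff's bound, there is a constant $c'>0$ such that $\operatorname{ext}(T)\ge c'n/k$ except with probability $2e^{-ck}+e^{-cn/k}\le n^{-10}/2$. Given $\rho$, the set $T$ is uniform on $\mathcal I_{k-1}(\rho)$. By Markov's inequality, with probability at least $1-n^{-10}$ at least half of this family satisfies the same bound. Then $Z_k\ge(c'/2)\lambda Z_{k-1}$. ∎

**Lemma A.9.** *If $n$ is large and $\lambda\ge1/c_0$, then $\mathbb P(\eta_i>1/2)\le2n^{-10}$ for every $i$, and*

$$\frac1{n-1}\sum_{i=1}^{n-1}\mathbb E\eta_i^2\le\frac CR.$$

*Proof.* Let $\tau^{(i)}$ be the ranking obtained by deleting item $i+1$ and renumbering. Deletion maps the pairs $(\tau,S)$ with $i,i+1\in S$ to pairs $(\rho,T)$ with $i\in T\in\mathcal I_{k-1}(\rho)$. Each image has at most $n$ preimages. By Lemma A.8,

$$\mathbb E[\eta_i;\ \tau^{(i)}\text{ not rich}]\le n\,\frac{Q_{n-1,k-1}}{Q_{n,k}}\,n^{-10}\le n^{-10}.\tag{9}$$

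Suppose that $\rho=\tau^{(i)}$ is rich. At most $Z_{k-1}(\rho)$ members of $\mathcal I_k(\tau)$ contain $i+1$, and exactly $Z_k(\rho)\ge Z_{k-1}(\rho)$ members avoid it. So $\eta_i\le1/2$. Together with (9), this proves the first claim.

For the second claim, write

$$P_{n,k}(\tau)\,\eta_i(\tau)^2=\frac{\#\{(S,S')\in\mathcal I_k(\tau)^2:\ i,i+1\in S\cap S'\}}{Q_{n,k}\,Z_k(\tau)}.$$

If $\rho=\tau^{(i)}$ is rich, then $Z_k(\tau)\ge Z_k(\rho)\ge c_0\lambda Z_{k-1}(\rho)$. Deletion sends each counted triple $(\tau,S,S')$ to a triple $(\rho,T,T')$ with $i\in T\cap T'$. To invert it, we must insert the deleted item after $i$ and before the next-ranked member of $T\cup T'$. There are exactly $g_i$ ways to do so. Applying Lemma A.7 with parameters $(n-1,k-1)$ gives

$$\sum_i\mathbb E[\eta_i^2;\ \tau^{(i)}\text{ rich}]\le\frac{Q_{n-1,k-1}}{c_0\lambda\,Q_{n,k}}\,\mathbb EY\le C\frac{k^3}{n^2}\left(\frac{k^{5/2}}n+\frac{k^5}{n^2}\right).$$

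After division by $n-1$, the right side is at most $C(k^{11/2}/n^4+k^8/n^5)$. This is at most $C/R$, because $k\le\sqrt n$. By (9), the remaining contribution to the average is at most $n^{-10}\le1/R$. ∎

**Proof of the proposition.** Write $P=P_{n,k}$, and let $P_i$ be the law when the true ranking exchanges $i$ and $i+1$. For $\tau$ with $\tau(i)<\tau(i+1)$, let $\tau'$ be $\tau$ with these two items exchanged. The exchange matches $\mathcal I_k(\tau')$ with the members of $\mathcal I_k(\tau)$ that do not contain both items. Hence

$$P_i(\tau')=P(\tau),\qquad P_i(\tau)=P(\tau')=(1-\eta_i(\tau))P(\tau).\tag{10}$$

Also $\eta_i(\tau')=0$. We prove two bounds on $m$.

*Dependence on $\delta$.* By (10), the Hellinger affinity $\alpha_i=\sum_\tau\sqrt{P(\tau)P_i(\tau)}$ satisfies

$$1-\alpha_i=\mathbb E\big(1-\sqrt{1-\eta_i}\big)^2\le\mathbb E\eta_i^2\le q\le1/4.$$

Some $i$ has $\mathbb E\eta_i^2\le C/R$. This follows from Lemma A.9 when it applies. Otherwise $n$ or $\lambda$ is bounded, and $q\le C/R$. Any test between $P^{\otimes m}$ and $P_i^{\otimes m}$ has maximum error at least

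$$\frac12\sum\min\{P^{\otimes m},P_i^{\otimes m}\}\ge\frac{\alpha_i^{2m}}4,$$

by Cauchy–Schwarz. Therefore

$$m\ge cR\log\frac1{4\delta}.\tag{11}$$

*Dependence on $n$.* We show that error at most $1/3$ implies

$$m\ge cR\log n.\tag{12}$$

Certainly $m\ge1$, so we may assume that $n$ is large.

First suppose that $\lambda<1/c_0$, so $R\le C/q$. Draw $\sigma$ uniformly, and reveal all the planted sets to the aggregator. The posterior is uniform on the rankings consistent with the revealed orders. Fix $\lfloor n/2\rfloor$ disjoint pairs of true neighbors, and let $N$ count those contained in no planted set. If $N>0$, at least two rankings are consistent. So the error is at least $\mathbb P(N>0)/2$.

The indicators in $N$ are nonpositively correlated, because $1-2q+q_4\le(1-q)^2$. By (2), error at most $1/3$ forces $\lfloor n/2\rfloor(1-q)^m\le2$. This gives (12).

Now suppose that $\lambda\ge1/c_0$. We may assume $m\le n^5$, since $R\log n\le n^5$. By Lemma A.9, at least half of the indices have $\mathbb E\eta_i^2\le C/R$. Let $E_i$ be the event that the aggregator returns the true ranking of $P_i$. These events are disjoint, so one of these indices has $P^{\otimes m}(E_i)\le2/(n-1)$. Fix it.

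Let $\mathcal G$ consist of all $\tau$ with $\tau(i)<\tau(i+1)$, $P(\tau)>0$, and $\eta_i(\tau)\le1/2$, together with their exchanges $\tau'$. By (10) and Lemma A.9, $P_i(\mathcal G^c)\le4n^{-10}$. For $0\le\eta\le1/2$,

$$(1-\eta)^2+\frac1{1-\eta}\le(2-\eta)+3\eta^2.$$

Summing over the pairs $\{\tau,\tau'\}$ in $\mathcal G$ gives

$$\sum_{\tau\in\mathcal G}\frac{P_i(\tau)^2}{P(\tau)}\le1+3\,\mathbb E\eta_i^2\le1+\frac CR.$$

Cauchy–Schwarz on $\mathcal G^m$, including any randomness of the aggregator, now yields

$$\frac23\le P_i^{\otimes m}(E_i)\le4mn^{-10}+\sqrt{\frac2{n-1}}\left(1+\frac CR\right)^{m/2}.$$

This proves (12).

Finally, add (11) to twice (12). Since $n\ge4$, we get $3m\ge cR\log(n^2/(4\delta))\ge cR\log(n/\delta)$. ∎

### A.4 Proof of Proposition 2.3

If every pair has a correct strict majority, then the true ranking is the unique Kemeny ranking. So (3) gives the upper bound.

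For the lower bound, let $B_i$ be the event that a strict majority puts $i+1$ before $i$. On $B_i$, exchanging these items in the true ranking strictly lowers its number of disagreements, so Kemeny's rule fails.

We first bound $\mathbb P(B_i)$. A sum of $m\ge1$ fair signs is negative with probability at least $1/4$. By Lemma A.1, the actual signs have mean $q$. Under their law, the likelihood ratio of $m$ fair signs has second moment $(1-q^2)^{-m}$. Cauchy–Schwarz gives

$$\mathbb P(B_i)\ge(1-q^2)^m/16.$$

Next take two disjoint adjacent pairs, with signs $\xi,\xi'$ in one observation. For nonincreasing functions $f,g$ on $\{-1,1\}$, the covariance of $f(\xi)$ and $g(\xi')$ is a nonnegative multiple of $\operatorname{Cov}(\xi,\xi')\le0$. So making the two signs independent, one observation at a time, cannot decrease the probability that both majorities are wrong. Hence $B_1,B_3,B_5,\dots$ are pairwise nonpositively correlated.

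By (2), error at most $\delta\le1/3$ forces

$$\lfloor n/2\rfloor(1-q^2)^m/16\le3\delta/2.$$

Thus $2mq^2\ge\log(n/(72\delta))$, which proves the claim when $n/\delta\ge72^2$. In the remaining case $n$ and $1/\delta$ are bounded, and $m\ge1$ suffices. ∎

### A.5 Proof of Proposition 2.4

After a uniform shuffle, the items at any fixed set of $k$ positions form a uniform $k$-set. So for every bias pattern, the outputs are independent draws from $P^\sigma_{n,k}$. Proposition 2.1 gives the upper bound.

Under the uniform pattern, each output has law $P^\sigma_{n,k}$, whatever the prompt order and the earlier outputs. Any adaptive procedure with a budget of $m$ calls can therefore be simulated from $m$ independent draws. Proposition 2.2 gives the lower bound. ∎
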